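\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[$\beta$-Ensembles with Rough Weights]{Central Limit Theorem for $\beta$-Ensembles with Rough Weights for $\beta<2$}
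\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for $0<\beta<2$ the Central Limit Theorem for linear statistics of $\beta$-ensembles needs no smoothness of the weight. The statistics are centered at their means, and the test functions are in $W^{1,p}$, $p>1$. On the circle, the theorem holds for every sequence of probability measures whose densities stay away from zero in measure. This is false for $\beta=2$. On the line, it holds for every continuous confining one-cut potential whose equilibrium density is in $L^p$ and almost everywhere positive on the cut, provided the effective potential is positive off the cut. We also treat all mesoscopic scales near points where the equilibrium density and the remaining factor of the weight are bounded above and below.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Gamma$ be the unit circle $\T$ or the real line, let $\nu$ be a measure on $\Gamma$, and fix $\beta>0$. The \emph{$(N,\nu)$-ensemble} is the random configuration $X=\{x_1,\dots,x_N\}$ with joint law
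\begin{equation}\label{ens}
\frac{1}{N!\,Z_N(\nu)}\prod_{j<k}|x_j-x_k|^{\beta}\prod_{j=1}^N\nu(dx_j).
\end{equation}
Lebesgue measure on $\T$ gives the Circular Beta Ensemble ($C\beta E$), and $\nu=e^{-\beta NV}dx$ on $\R$ gives the $\beta$-ensemble with potential $V$. We study the centered linear statistics
\[
\Lambda_N(f)=\sum_j f(x_j)-\E\sum_j f(x_j).
\]

Johansson proved that $\Lambda_N(f)$ has a Gaussian limit for the $C\beta E$ \cite{J88} and for one-cut polynomial potentials \cite{J98}. Later work covers analytic potentials \cite{BG}, potentials with several derivatives \cite{BLS}, and mesoscopic scales \cite{BL,La}. Critical potentials are treated in \cite{BLS} under extra conditions on $f$. Recent results allow Fisher--Hartwig singularities \cite{CMNN} and, for the Gaussian potential and $\beta\le2$, test functions in $H^{1/2+\epsilon}$ \cite{Zh}. The available methods for general weights rely on loop equations or on transport, and both differentiate the weight.

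The Gaussian behavior of linear statistics underlies the study of pair statistics of the $C\beta E$ in \cite{ASS,AS}. Aguirre and Soshnikov \cite{AS} also introduced the local bipartite statistic $B_N(u)=\sum_{i,j}u(N(\tau_i-\theta_j))$. Here $x_j=e^{i\theta_j}$, $u\in C_c^\infty(\R)$, and $\tau_1,\dots,\tau_N$ is a second configuration, which may be evenly spaced, independent and uniform, or a CUE. They found its typical fluctuation for $\beta=2$. If one biases the $C\beta E$ by $e^{tB_N(u)}$ with the $\tau_i$ fixed, one obtains the ensemble with weight
\begin{equation}\label{bip}
w_N(e^{i\theta})=\exp\Big(t\sum_i u(N(\tau_i-\theta))\Big).
\end{equation}
This weight changes by a factor of order one between neighboring particles. It raises the question of how much regularity the Central Limit Theorem really needs.

For $\beta=2$ and a \emph{fixed} measure, none is needed. Rakhmanov's theorem \cite{Si}, combined with the results of Breuer and Duits \cite{BD} and of Duits and Kozhan \cite{DK}, gives the Central Limit Theorem on the circle or on an interval whenever the density is positive almost everywhere. We show that the same holds for every $\beta<2$, and that in this range the measure may also vary with $N$.

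Fix $p>1$. Let $\sigma$ be a compactly supported probability measure on $\Gamma$ with density $\rho\in L^p$. It plays the role of the equilibrium measure. We consider the $(N,\nu_N)$-ensembles with
\begin{equation}\label{form}
\nu_N=e^{-\beta NU}\lambda_N,\qquad U(x)=\int\log|x-t|\,\sigma(dt),\qquad \limsup_{N\to\infty}\lambda_N(\Gamma)<\infty .
\end{equation}
The measures $\lambda_N$ may have singular parts, and $\lambda_N'$ denotes the density of the absolutely continuous part. Our main result is the following.

\begin{thm}\label{main}
Let $0<\beta<2$. Let either $\Gamma=\Sigma=\T$, or $\Gamma=\R$ and $\Sigma=[-1,1]$. Assume \eqref{form}, where $\rho$ is positive a.e.\ on $\Sigma$ and vanishes elsewhere, and suppose that
\begin{equation}\label{erdos}
\lim_{\delta\to0}\limsup_{N\to\infty}\big|\{x\in\Sigma:\lambda_N'(x)<\delta\}\big|=0 .
\end{equation}
If $\Gamma=\R$, suppose also that $\lambda_N(\R\setminus O)$ decays exponentially in $N$ for every neighborhood $O$ of $\Sigma$. Let $f$ be a bounded real Borel function which is in $W^{1,p}$ on a neighborhood of $\Sigma$. Then
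\[
\Lambda_N(f)\tod\mathcal N\Big(0,\frac2\beta\|f\|_\Sigma^2\Big),
\]
with convergence of all moments. Here $\|f\|_\T^2=\sum_{k\in\Z}|k||\hat f(k)|^2$, and $\|f\|^2_{[-1,1]}=\frac14\sum_{k\ge1}kc_k^2$ for $f(\cos\theta)=\sum_{k\ge0}c_k\cos k\theta$.
\end{thm}

\begin{cor}\label{ex}
For $0<\beta<2$, the conclusion of Theorem \ref{main} holds in each of these cases:
\begin{itemize}
\item[(i)] $\nu_N$ are probability measures on $\Sigma=\T$ or $\Sigma=[-1,1]$ whose densities satisfy \eqref{erdos}. In particular, $\nu_N$ may be any fixed measure on $\Sigma$ with a.e.\ positive density.
\item[(ii)] $\nu_N=w_Ne^{-\beta NV}dx$ on $\R$, where $\log w_N$ is uniformly bounded, $V$ is continuous, and $\liminf_{|x|\to\infty}V(x)/\log|x|>1$. The equilibrium measure $\sigma$ of $V$ has support $[-1,1]$ and a density in $L^p$ which is a.e.\ positive there, and $V-U$ attains its minimum only on $[-1,1]$.
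\item[(iii)] $\nu_N=w_N\,dx$ on $\T$, where $w_N$ is given by \eqref{bip} with $t\in\R$ fixed, and the points $\tau_i$ are such that $\int w_N$ stays bounded.
\end{itemize}
\end{cor}

Case (ii) includes critical potentials, whose equilibrium density vanishes inside the cut or to higher order at an edge. In the mesoscopic regime no assumption on the number of cuts is needed. On the circle, $x-x_0$ stands for the difference of angles.

\begin{thm}\label{meso}
Let $0<\beta<2$ and assume \eqref{form}. Suppose that on a fixed neighborhood of $x_0\in\Gamma$ the measures $\sigma$ and $\lambda_N$ lie between two fixed positive multiples of Lebesgue measure. Let $L_N\to\infty$ with $L_N/N\to0$, and let $f\in W^{1,p}(\R)$ be real and compactly supported. Then, with convergence of all moments,
\[
\Lambda_N\big(f(L_N(\cdot-x_0))\big)\tod\mathcal N\Big(0,\frac1{\pi\beta}\int_\R|t||\hat f(t)|^2dt\Big),
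\]
where $\hat f(t)=(2\pi)^{-1/2}\int f(x)e^{-itx}dx$.
\end{thm}

The non-Gaussian limit law found in \cite{ASS} for global pair statistics is equally stable.

\begin{cor}\label{pair}
Assume the hypotheses of Theorem \ref{main} with $\Gamma=\T$. Let $\overline X$ be the counting measure of the angles minus its mean. If $g$ is real and even with $\sum k^2|\hat g(k)|<\infty$, then
\[
\iint g(\theta-\theta')\,\overline X(d\theta)\overline X(d\theta')\tod\frac4\beta\sum_{k\ge1}k\,\hat g(k)\,\varphi_k,
\]
where the $\varphi_k$ are independent exponential variables of mean one.
\end{cor}

\begin{remark}
Theorem \ref{main} is false for $\beta=2$. For the weight $1+\cos N\theta$, the first nonzero Verblunsky coefficient is $\alpha_{N-1}=1/2$. Lemma \ref{theta} then gives $\Var\sum x_j=3/4$, whereas the theorem would give the limit $1$. We make no claim for $\beta>2$, and we obtain neither rates of convergence nor asymptotics of the mean.

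In physical terms, the gas is a perfect conductor for $\beta<2$ whatever the microstructure of the medium. Universal fluctuations were derived in \cite{FJT} by assuming the conducting property, and the transition for a lattice log-gas is discussed in \cite{NS}. Garban \cite{Ga} proved a related result for the discrete Gaussian chain at sufficiently high temperature.
\end{remark}

The proof starts by observing $\log|\prod_j(\zeta-x_j)|$ through an independent log-correlated Gaussian noise. For the right strength of noise, the particles are conditionally determinantal, with a random weight given by Gaussian multiplicative chaos. (A different link between this chaos and the $C\beta E$ is due to Chhaibi and Najnudel \cite{CN}.) The orthogonal polynomials of the random weight have a transmission coefficient. Local estimates show that it does not vanish on $\Sigma$, and the noise then forces it to equal one there. This step was suggested by the flow of the transmission coefficient in \cite{MYG} and by Remling's reflectionless right limits \cite{Re}. Finally, the log-concavity of partition functions shows that the conditional mean responds linearly to the observation, which characterizes the Gaussian law.

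On the circle, $dx$ and $|I|$ refer to normalized arc length. We write $\D$ for the open unit disc and $\Var Y=\E|Y-\E Y|^2$. The constants $C,c>0$ do not depend on $N$. We may and do assume $1<p<2$. Section 2 collects preliminary material. Section 3 gives the determinantal representation, and Section 4 a criterion for the Central Limit Theorem. The local estimates are in Section 5, and the results above are proved in Section 6. Two computations are deferred to the Appendix.

\section{Preliminary Material}

For $a,b\in\C$ put $\nu^a=|x-a|^\beta\nu$ and $\nu^{a,b}=(\nu^a)^b$. A M\"obius map $m$ satisfies
\begin{equation}\label{mob}
|m(x)-m(y)|^2=|m'(x)||m'(y)||x-y|^2 .
\end{equation}
Hence it sends the $(N,\nu)$-ensemble to the $(N,\tilde\nu)$-ensemble, where $\tilde\nu=m_*(|m'|^{-\beta(N-1)/2}\nu)$. It also sends the $(N-1,\nu^a)$-ensemble to the $(N-1,\tilde\nu^{m(a)})$-ensemble. For $a\in\D$ we write $m_a(x)=(x-a)/(1-\bar ax)$.

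The first tool comes from the theory of Lorentzian polynomials \cite{ALOV,BH}. It was applied to $\beta$-ensembles on the line by Zhang \cite{Zh}, and we follow his argument.

\begin{prop}\label{lor}
Let $0<\beta\le2$ and $N\ge2$, and let $\nu$ be a finite measure on $\T$ with infinite support. For every compactly supported probability measure $\vartheta$ on $\C$,
\begin{equation}\label{lor1}
\iint\frac{|a-b|^\beta Z_{N-2}(\nu^{a,b})\,Z_N(\nu)}{Z_{N-1}(\nu^a)\,Z_{N-1}(\nu^b)}\,\vartheta(da)\vartheta(db)\le1 .
\end{equation}
Moreover, $Z_N(\nu)Z_{N-2}(\nu)\le2Z_{N-1}(\nu)^2$.
\end{prop}

\begin{proof}
By \cite[Section 2]{BH}, a polynomial $\sum_{|S|=N}c_S\prod_{i\in S}t_i$ with all $c_S>0$ is log-concave on the positive orthant if the Hessian of each partial derivative of order $N-2$ has at most one positive eigenvalue. Apply this to $Z_N(\sum t_i\delta_{z_i})$ with distinct $z_i\in\C$. After zero rows are removed, the Hessians are congruent to matrices $(|z_i-z_j|^\beta)$. For $\beta\le2$ these are negative semidefinite on vectors with zero sum, by Schoenberg's theorem.

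By weak approximation, $\log Z_N(\nu+t\vartheta_1)$ is concave in $t\ge0$ for every finite measure $\vartheta_1$ with compact support. For $\vartheta_1(da)=\vartheta(da)/Z_{N-1}(\nu^a)$, the sign of the second derivative at $0$ gives \eqref{lor1}. For the last claim take $\vartheta=\frac12(\delta_0+\delta_b)$ and let $b\to\infty$.
\end{proof}

We need an a priori bound, which is derived in the Appendix from the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec.

\begin{lemma}\label{apriori}
For every ensemble \eqref{ens} on $\T$, every $f\in W^{1,p}(\T)$ and every $k\ge1$, we have $\E|\Lambda_N(f)|^k\le C(\beta,p,k)\|f'\|_p^k$.
\end{lemma}

Next let $\mu$ be a finite measure on $\T$ with infinite support. We call \eqref{ens} with exponent $2$ and measure $\mu$ the \emph{determinantal ensemble} of $\mu$, and write $D_N(\mu)$ in place of $Z_N$. Let $\phi_n$ be the orthonormal polynomials of $\mu$, $\phi_n^*$ their reverses, and $\alpha_n$ the Verblunsky coefficients. Put
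\[
K(a,b)=\sum_{n<N}\phi_n(a)\overline{\phi_n(b)},\qquad \pi_a(dx)=\frac{|K(x,a)|^2}{K(a,a)}\mu(dx),\qquad B(\zeta)=\frac{\zeta\phi_{N-1}(\zeta)}{\phi^*_{N-1}(\zeta)} .
\]
Let $A$ be the Schur function with Schur parameters $\alpha_{N-1},\alpha_N,\dots$. Both $A$ and $B$ map $\D$ analytically into $\D$, and $B(0)=0$. Each $\pi_a$ is a probability measure, and $\pi_0=|\phi_{N-1}|^2\mu$. The following identities are standard \cite{Si}. The last two are the formulas of Christoffel--Darboux and of Khrushchev \cite{Kh}.
\begin{gather}
\frac{D_{N+1}D_{N-1}}{D_N^2}=1-|\alpha_{N-1}|^2,\qquad \Big|\int x|\phi_N|^2d\mu\Big|=|\alpha_{N-1}\alpha_N|,\label{op1}\\
\begin{gathered}
D_{N-1}(|x-a|^2\mu)=K(a,a)D_N,\\
|a-b|^2D_{N-2}(|x-a|^2|x-b|^2\mu)=\big(K(a,a)K(b,b)-|K(a,b)|^2\big)D_N,
\end{gathered}\label{op2}\\
K(a,b)=\phi^*_{N-1}(a)\overline{\phi^*_{N-1}(b)}\;\frac{1-B(a)\overline{B(b)}}{1-a\bar b},\label{cd}\\
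F(\zeta):=\int\frac{x+\zeta}{x-\zeta}\,\pi_0(dx)=\frac{1+A(\zeta)B(\zeta)}{1-A(\zeta)B(\zeta)} .\label{khr}
\end{gather}
We define the \emph{transmission coefficient} on $\D$ by
\begin{equation}\label{defT}
\Theta=\frac{(1-|A|^2)(1-|B|^2)}{|1-AB|^2}=1-\frac{|B-\bar A|^2}{|1-AB|^2}.
\end{equation}
Note that $\Theta(0)=1-|\alpha_{N-1}|^2$ and $\Theta\le\operatorname{Re}F$. Let $A^\#=(1-|\zeta|^2)|A'|/(1-|A|^2)$, and define $B^\#$ likewise. Both are at most $1$ by the Schwarz--Pick lemma, and $A^\#(0)=|\alpha_N|$. The next lemma is proved in the Appendix.

\begin{lemma}\label{theta}
In the determinantal ensemble of $\mu$, $\Var\sum_j m_\zeta(x_j)=\Theta(\zeta)$. Moreover,
\begin{equation}\label{lap}
-(1-|\zeta|^2)^2\,\partial\bar\partial\log\Theta=(A^\#)^2+(B^\#)^2,
\end{equation}
and $\Theta^\eta$ is superharmonic in $\D$ for $0<\eta\le1/2$.
\end{lemma}

From now on $0<\beta<2$ and $s=1-\beta/2\in(0,1)$. Let $g_k$ be independent centered complex Gaussian variables with $\E g_k^2=0$ and $\E|g_k|^2=s/k$. Let $\Q$ be the law of the harmonic function
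\[
G(\zeta)=2\operatorname{Re}\sum_{k\ge1}g_k\zeta^k,\qquad \E\,G(\zeta)G(\zeta')=-2s\log|1-\zeta\bar\zeta'|.
\]
For a finite set $X\subset\overline\D$ put $\Phi_X(\zeta)=\sum_{x\in X}\log|1-\zeta\bar x|$. The condition $s<1$ is exactly the subcritical range of the multiplicative chaos of $G$.

\begin{prop}[Kahane \cite{Ka}; see also \cite{Sh,CN}]\label{gmc}
For $\psi\sim\Q$, the measures $(1-r^2)^se^{\psi(rx)}dx$ on $\T$ converge in probability as $r\to1$ to a measure $M_\psi$ without atoms. If $u$ is harmonic on a neighborhood of $\overline\D$ and $u(0)=0$, then $M_{\psi+u}=e^uM_\psi$. For every measurable $\chi\ge0$,
\begin{equation}\label{gir}
\E_\Q\int\chi(X,\psi)\prod_{j=1}^nM_\psi(dx_j)=\int\E\,\chi(X,G-2s\Phi_X)\prod_{j<k}|x_j-x_k|^{-2s}\prod_{j=1}^ndx_j .
\end{equation}
\end{prop}

For $n=1$ this is the Girsanov formula for the chaos, and the general case follows by iteration.

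\section{A Determinantal Representation}

Let $\nu=w\,dx$ on $\T$ with $w\in L^1$. Let $X$ be the $(N,\nu)$-ensemble and let $G$ be independent of $X$. Define the \emph{observation} and the random weight by
\[
\psi=G-2s\Phi_X,\qquad \mu=wM_\psi .
\]
Since $2-2s=\beta$, formula \eqref{gir} gives the following lemma at once.

\begin{lemma}\label{rep}
We have $\E_\Q D_n(\mu)=Z_n(\nu)$ for all $n$. The law of $\psi$ is $Z_N(\nu)^{-1}D_N(\mu)\,\Q$. Given $\psi$, the configuration $X$ is the determinantal ensemble of $\mu$.
\end{lemma}

Thus $K,\pi_a,A,B$ and $\Theta$ become random, and they are functions of $\psi$.

We will often \emph{recenter at $a\in\D$}, which means that we apply $m=m_a$ to the particles. We use the noise $\tilde G=G\circ m^{-1}-G(a)$, which again has law $\Q$. For any $N$ points in $\overline\D$, the function $\Phi_{m(X)}\circ m-\Phi_X+\Phi_X(a)$ does not depend on the points. So the new observation is $\psi\circ m^{-1}-\psi(a)$ plus a deterministic function, and it generates the same $\sigma$-field as $\psi$.

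A determinantal ensemble determines its atomless measure up to a factor. The new random weight is therefore proportional to $m_*(|m'|^{1-N}\mu)$. It follows that
\begin{equation}\label{cov}
\tilde\Theta=\Theta\circ m^{-1},\qquad \tilde\pi_0=m_*\pi_a .
\end{equation}
The first identity comes from the variance formula in Lemma \ref{theta}. For the second, note that $q\mapsto(1-\bar ax)^{N-1}q(m(x))$ is a multiple of an isometry between the two spaces of polynomials, and that it takes the condition $q(0)=0$ to the condition of vanishing at $a$.

The next lemma is where the noise acts on the transmission coefficient.

\begin{lemma}\label{ibp}
For all $a\in\D$, \ $\E[1-\Theta(a)]\le(1+s^{-1/2})\big(\E[A^\#(a)^2+B^\#(a)^2]\big)^{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{lap} and \eqref{cov}, we may recenter and assume $a=0$. Write $\psi=2\operatorname{Re}\sum t_k\zeta^k$. The measure $\mu$ depends on $t=t_1$ through the factor $e^{tx+\bar t\bar x}$. Put
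\[
J=\partial_t\log(D_{N+1}/D_N)=\int x|\phi_N|^2d\mu .
\]
By \eqref{op1}, $|J|\le|\alpha_N|$. By Lemma \ref{theta}, $\partial_t\partial_{\bar t}\log D_n=1-|\alpha_{n-1}|^2$, so $\partial_{\bar t}J=|\alpha_{N-1}|^2-|\alpha_N|^2$. Now $t=g_1+s\sum\bar x_j$, and $g_1$ is independent of $(X,t_2,t_3,\dots)$. Gaussian integration by parts gives
\[
s\,\E\big[|\alpha_{N-1}|^2-|\alpha_N|^2\big]=\E[g_1J],\qquad |\E[g_1J]|\le(s\,\E|\alpha_N|^2)^{1/2}.
\]
Since $|\alpha_N|=A^\#(0)\le1$, the claim follows.
\end{proof}

For $a\in\D$ define
\begin{equation}\label{defR}
R(a)=\frac{Z_N(\nu)}{Z_{N-1}(\nu^a)}\,(1-|a|^2)^s\,e^{\psi(a)}K(a,a).
\end{equation}
Tilting $\Q$ by $(1-|a|^2)^se^{\psi(a)}$ shifts $\psi$ by $-2s\Phi_{\{a\}}$ and multiplies $M_\psi$ by $|x-a|^{-2s}$. Hence, by \eqref{op2} and Lemma \ref{rep}, $R(a)$ is a likelihood ratio. It is the density, with respect to the law of $\psi$, of the law of $G-2s\Phi_{Y\cup\{a\}}$, where $Y$ is the $(N-1,\nu^a)$-ensemble. In particular $\E R(a)=1$, and $R(a)$ becomes $R(0)$ after recentering at $a$.

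\begin{lemma}\label{R}
Let $\Theta^a$ be the transmission coefficient of the $(N-1,\nu^a)$-ensemble. For $k,t>0$,
\begin{equation}\label{R1}
\E\frac{\Theta(a)}{R(a)}\le2,\qquad \E\big[R(a)\min(R(a),k)\big]\le\frac2t+k\,\P(\Theta^a(a)<t).
\end{equation}
For every probability measure $\vartheta$ with compact support in $\D$,
\begin{equation}\label{R2}
\iint\E\big[R(a)R(b)(1-\gamma(a,b))_+\big]\,\vartheta(da)\vartheta(db)\le1,
\end{equation}
where
\[
\gamma(a,b)=\frac{4(1-|a|^2)(1-|b|^2)}{|1-a\bar b|^2(1-|B(a)|^2)(1-|B(b)|^2)} .
\]
\end{lemma}

\begin{proof}
For \eqref{R1} we recenter at $a$. Then $R=Z_ND_{N-1}/(Z_{N-1}D_N)$, and $\nu^0=\nu$. Write $\E'$ for expectation in the $(N-1,\nu)$-ensemble. By \eqref{op1} and Proposition \ref{lor},
\[
\E\frac{\Theta(0)}R=\frac{Z_{N+1}Z_{N-1}}{Z_N^2}\le2,\qquad \E'[R\,\Theta^0(0)]=\frac{Z_NZ_{N-2}}{Z_{N-1}^2}\le2 .
\]
Since $\E[R\min(R,k)]=\E'\min(R,k)$, we obtain \eqref{R1}.

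Tilting $\Q$ by $e^{\psi(a)+\psi(b)}$ and using \eqref{op2}, we find that for $a\neq b$ the integrand in \eqref{lor1} equals
\[
|m_a(b)|^{-2s}\;\E\Big[R(a)R(b)\Big(1-\frac{|K(a,b)|^2}{K(a,a)K(b,b)}\Big)\Big].
\]
Here $|m_a(b)|\le1$, and the fraction is at most $\min(1,\gamma(a,b))$ by \eqref{cd}.
\end{proof}

\section{A Criterion for the Central Limit Theorem}

In this section $\Sigma$ is $\T$ or a closed arc, and $\omega(a)$ is its harmonic measure in $\D$ seen from $a$. The measures $\nu_N$ are absolutely continuous, and their supports eventually lie in any given neighborhood of $\Sigma$.

By Montel's theorem, the pairs $(A_N,B_N)$ have subsequential limits $(A,B)$ in law, for the topology of locally uniform convergence. Along such a subsequence $\Theta_N$ converges to the function $\Theta$ given by \eqref{defT}. Since $B(0)=0$, we have $AB\ne1$ a.e.\ on $\T$, so $\Theta$ has nontangential boundary values a.e. These vanish off $\Sigma$, because $\Theta\le\operatorname{Re}F$.

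We call a sequence of ensembles \emph{transparent} if, for every such limit, almost surely $\Theta>0$ a.e.\ on $\Sigma$. By \eqref{cov}, this property is preserved by recentering at a fixed point.

\begin{prop}\label{crit}
Suppose that the $(N,\nu_N)$-ensembles are transparent, and that so are the $(N-1,\nu_N^a)$-ensembles for every fixed $a\in\D$. Let $h\in L^p(\Sigma)$ be real with $\int h=0$, and put $f(x)=\int\log|x-y|h(y)dy$. Then
\[
\Lambda_N(f)\tod\mathcal N\Big(0,-\frac1\beta\int fh\Big).
\]
\end{prop}

Lemma \ref{refl} identifies the limit of the determinantal structure, and Lemma \ref{lin} identifies the conditional mean. The proposition then follows by Gaussian integration by parts.

\begin{lemma}\label{refl}
For a transparent sequence and $a\in\D$, the quantities $\pi_a$, $|B(a)|$ and $\Theta(a)$ converge in probability to deterministic limits. The limit of $\Theta(a)$ is $\Theta_\infty(a)=\sin^2(\pi\omega(a)/2)$. The limit of $|B|$ has boundary values less than $1$ a.e.\ on $\Sigma$.
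\end{lemma}

\begin{proof}
Let $(A,B)$ be a subsequential limit. By transparency, almost surely $|A|,|B|<1$ a.e.\ on $\Sigma$, and hence also in $\D$. So Lemma \ref{ibp} passes to the limit. At a point $y$ where a bounded analytic function has a nontangential limit, its derivative at $ry$ is $o(1/(1-r))$. Thus for a.e.\ $y\in\Sigma$, almost surely $A^\#(ry)\to0$ and $B^\#(ry)\to0$ as $r\to1$. Lemma \ref{ibp} and dominated convergence give $\Theta(y)=1$. By \eqref{defT}, almost surely
\begin{equation}\label{rl}
B=\bar A\quad\text{a.e. on }\Sigma .
\end{equation}

If $\Sigma=\T$, this forces $A$ and $B$ to be constant. Then $A=B=0$ and $F=\Theta=1$.

Otherwise, rotate so that $\T\setminus\Sigma=\{e^{i\theta}:|\theta|<\theta_0\}$. The function $F$ is the transform \eqref{khr} of a probability measure on $\Sigma$. By \eqref{rl}, $\arg F=0$ a.e.\ on $\Sigma$. On the complementary arc, $F$ is purely imaginary and $\operatorname{Im}F$ is strictly decreasing. So $\arg F$ equals $\pi/2$ up to some point of this arc and $-\pi/2$ after it. The bounded harmonic function $\arg F$ vanishes at $0$, so this point is the midpoint. Together with $F(0)=1$, this determines
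\[
F(\zeta)=\frac{1-\zeta}{\sqrt{1-2\zeta\cos\theta_0+\zeta^2}},\qquad AB=\frac{F^2-1}{(F+1)^2}=\frac{-2(1-\cos\theta_0)\,\zeta}{(1-2\zeta\cos\theta_0+\zeta^2)(F+1)^2}.
\]
Thus $AB/\zeta$ is outer, and so are its bounded factors $A$ and $B/\zeta$. They have the same modulus a.e.\ on $\T$: on $\Sigma$ by \eqref{rl}, and off $\Sigma$ because $|AB|=1$ there. Hence $|A|^2=|B/\zeta|^2=|AB/\zeta|$ in $\D$. In particular $\Theta(0)=\cos^2(\theta_0/2)=\Theta_\infty(0)$.

This proves the claims about $|B|$, $\pi_0$ and $\Theta(0)$. The others follow from \eqref{cov}.
\end{proof}

Let $\Psi_N$ be the random harmonic function $\psi+2\E[\Phi_X\mid\psi]$ minus its mean.

\begin{lemma}\label{lin}
Under the hypotheses of Proposition \ref{crit}, every subsequence has a further subsequence along which
\[
\lim_{r\to1}\lim_{N}\E\Big|\int\Psi_N(ry)h(y)\,dy\Big|=0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{refl}, both $\Theta_N(a)$ and $\Theta^a_N(a)$ tend to $\Theta_\infty(a)>0$. So \eqref{R1} shows that $\log R_N(a)$ is tight and $R_N(a)$ is uniformly integrable. It also shows that every limit $R(a)$ satisfies
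\begin{equation}\label{Rlim}
\E R(a)=1,\qquad \E R(a)^{-1}\le2/\Theta_\infty(a),\qquad \E R(a)^2\le2/\Theta_\infty(a).
\end{equation}
By Lemma \ref{apriori}, all moments of $\Psi_N$ are bounded locally uniformly in $\D$. We pass to a subsequence along which $(\log R_N(0),\Psi_N)$ converges in law to some $(\ell,\Psi)$. Then $H=\ell-\E\ell+\Psi$ is a centered random harmonic function.

\emph{Step 1: the limit of $R_N$.} By \eqref{op2}, $\partial_a\log K(a,a)$ is the mean of $\sum(a-x_j)^{-1}$ in the determinantal ensemble of $|x-a|^2\mu$ with $N-1$ points. The one-point measure of that ensemble is $K(x,x)\mu-\pi_a$. Therefore
\[
\partial_a\big(\log K(a,a)-2\E[\Phi_X(a)\mid\psi]\big)=\int\frac{\pi_a(dx)}{x-a}.
\]
The right side is locally bounded and has a deterministic limit, by Lemma \ref{refl}. Integrating from $0$ to $a$ and using \eqref{defR}, we see that
\[
\log R_N(a)-\log R_N(0)-\Psi_N(a)-d_N(a)\to0
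\]
in probability, for some constants $d_N(a)$. They are bounded, by tightness, and their limit is fixed by the condition $\E R(a)=1$. So $R_N$ converges in finite-dimensional distributions to
\[
R(a)=e^{H(a)}/\E e^{H(a)},\qquad\text{and}\qquad H=\log R-\E\log R .
\]

\emph{Step 2: boundary values.} Choose $c>0$ so that $\Omega=\{\omega>c\}$ contains all points $ry$ with $y\in\Sigma$ and $0\le r<1$. This domain is $\D$ or a lens bounded by $\Sigma$ and a circular arc. By \eqref{Rlim}, $\E H^2$ and $\E e^{2H}$ are bounded on $\Omega$. Hence almost surely $H^2$ has a harmonic majorant in $\Omega$, and $H$ has radial limits $H^*(y)$ a.e.\ on $\Sigma$. By uniform integrability, for a.e.\ $y\in\Sigma$,
\[
\E H^*(y)=0,\qquad R(ry)\to R^*(y)=e^{H^*(y)}/\E e^{H^*(y)}\quad\text{almost surely}.
\]

\emph{Step 3: the boundary values vanish.} Let $I\subset\Sigma$ be an arc, and apply \eqref{R2} with $\vartheta$ uniform on $rI$. By Lemma \ref{refl}, $\gamma(ry,ry')$ has a deterministic limit as $N\to\infty$. This limit tends to $0$ as $r\to1$, for a.e.\ $(y,y')\in I^2$. Two applications of Fatou's lemma give
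\[
\E\Big(\frac1{|I|}\int_IR^*(y)\,dy\Big)^2\le1 .
\]
The average has mean one, so it equals one almost surely. Using countably many arcs, we get $R^*=1$ a.e. Then $H^*(y)$ is deterministic and centered, so it is zero. Hence $\E|H(ry)|$ tends to $0$ for a.e.\ $y\in\Sigma$, and it is bounded. Since $\int h=0$,
\[
\lim_N\E\Big|\int\Psi_N(ry)h(y)dy\Big|\le\int\E|H(ry)|\,|h(y)|\,dy\to0\qquad(r\to1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}]
It suffices to work along the subsequence of Lemma \ref{lin}. Put
\[
f_r(x)=\int\log|1-ry\bar x|\,h(y)dy,\qquad \Xi=\int G(ry)h(y)dy,\qquad Y=\Xi-2s\Lambda_N(f_r).
\]
The variable $Y$ is a function of $\psi$. The Gaussian variable $\Xi$ is independent of $X$, and its variance $v_r$ tends to $-2s\int fh$ as $r\to1$. Let $e_N=\int\Psi_N(ry)h(y)dy$. Then $e_N=Y+2\E[\Lambda_N(f_r)\mid\psi]$, so
\[
\E[\Xi\mid\psi]=(1-s)Y+se_N .
\]
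Let $\varphi(t)=\E e^{itY}$. Integration by parts gives $\E[\Xi e^{itY}]=itv_r\varphi(t)$. Hence
\[
(1-s)\varphi'(t)=-tv_r\varphi(t)+O(\E|e_N|),\qquad \varphi(t)=e^{-v_rt^2/\beta}+O(|t|\,\E|e_N|).
\]
Dividing by $\E e^{it\Xi}=e^{-v_rt^2/2}$ and using Lemma \ref{lin}, we obtain
\[
\lim_{r\to1}\limsup_N\Big|\E e^{-2ist\Lambda_N(f_r)}-\exp\Big(\frac{(2st)^2}{2\beta}\int fh\Big)\Big|=0 .
\]
By the theorem of M.~Riesz, $f\in W^{1,p}(\T)$. Its Poisson means $f_r$ converge to it in this space. Lemma \ref{apriori} lets us replace $f_r$ by $f$.
\end{proof}

\section{Local Estimates}

We now show that $\Theta$ is not small at distance $1/N$ from the circle. In this section $\nu_N=e^{-\beta NU}w\,dx$ on $\T$, where $w=w_N$. The configuration $X$ is either the $(N,\nu_N)$-ensemble, in which case we put $a=0$, or the $(N-1,\nu_N^a)$-ensemble, where $|a|\le1-1/N$ and $a$ may depend on $N$. For $x,z\in\T$ let
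\begin{gather*}
\br{x,z}=1+N|x-z|,\qquad n(z)=\sum_j\br{x_j,z}^{-2},\\
\cL_i(z)=e^{-N(U(z)-U(x_i))}\,\frac{|z-a|}{|x_i-a|}\prod_{j\ne i}\frac{|z-x_j|}{|x_i-x_j|}.
\end{gather*}
Note that $|x-a|/|z-a|\le\br{x,z}$.

Our estimates come from moving a single particle, in the spirit of \cite{Th}. Moving $x_i$ to $z$ multiplies the density of $X$ with respect to $\prod w(x_j)dx_j$ by $\cL_i(z)^\beta$. So for $\chi\ge0$,
\begin{equation}\label{swap}
\E\sum_i\int\chi(X\setminus x_i,x_i,z)\,\cL_i(z)^\beta w(z)dz=\E\sum_i\int\chi(X\setminus x_i,z,x_i)\,w(z)dz .
\end{equation}
For $x,t\in\T$ we have $|(1-d)x-t|^2=d^2+(1-d)|x-t|^2$. Hence, for $0<d\le1/2$,
\begin{equation}\label{rad}
-d\le\log\frac{|(1-d)x-t|}{|x-t|}-\frac12\log\Big(1+\frac{d^2}{|x-t|^2}\Big)\le0 .
\end{equation}

\begin{prop}\label{local}
Let $I=I_N$ be arcs with $N|I|\to\infty$, where $I=\T$ is allowed. Suppose that for some constant $C_0$:
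\begin{itemize}
\item[(i)] $\int_J(\rho^p+w)\le C_0|J|$ for every arc $J\supset I$;
\item[(ii)] $\lim_{\delta\to0}\limsup_N|E_\delta|/|I|=0$, where $E_\delta=\{x\in I:\min(\rho,w)<\delta\}$;
\item[(iii)] $\E\int_In(z)dz\le C_0|I|$.
\end{itemize}
If $y$ is uniform on $I$ and independent of $(X,G)$, then
\[
\lim_{t\to0}\limsup_{N\to\infty}\P\big(\Theta((1-1/N)y)<t\big)=0 .
\]
\end{prop}

\begin{proof}
Fix $\epsilon>0$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. Let $I^\circ$ be the set of $z\in I$, at distance at least $\epsilon|I|$ from the ends of $I$, such that
\[
\delta\le w(z)\le\delta^{-1},\qquad \mathcal M(\rho^p+w)(z)\le\delta^{-1},\qquad \mathcal M\mathbf 1_{E_\delta}(z)\le1/10 .
\]
By (i), (ii) and the weak type inequality, we can fix $\delta$ so that $|I\setminus I^\circ|=O(\epsilon)|I|$ for large $N$. In this proof the constants in $O(\epsilon)$ are absolute, while $C$ and $c$ may depend on $\epsilon$.

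\emph{Step 1: peak polynomials.} Let $k=3+2/\beta$. We claim that for $z\in I^\circ$ there is a polynomial $q$ of degree at most $N-2$ with $q(z)=1$ and
\begin{equation}\label{peak}
|q(x)|\,e^{-N(U(x)-U(z))}\le C\br{x,z}^{-k},\qquad x\in\T .
\end{equation}
We discretize $\sigma$, as in \cite{To}. Let $Q$ be a monic polynomial whose $N$ zeros cut $\T$ into arcs of $\sigma$-mass $1/N$. Then $v=\log|Q|-NU$ is the potential of a signed measure whose primitive is bounded by $1$. Integration by parts shows that $(1-|\zeta|)|\nabla v(\zeta)|$ is bounded in $\D$ by an absolute constant.

For $x\in\T$ put
\[
l=\br{x,z}/N,\qquad d=N^{-1}\br{x,z}^{-1/(p-1)},\qquad x'=(1-d)x,\qquad z'=(1-1/N)z .
\]
The gradient bound gives $v(x')\le v(z')+C+C_p\log\br{x,z}$, where $C_p$ depends only on $p$. Next we use \eqref{rad}, with H\"older's inequality on $\{|t-x|\le l\}$ and the bound on $\mathcal M\rho^p(z)$. This yields
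\[
U(x')-U(x)\le C\big(l^{1/p}d^{1-1/p}+d^2/l\big)\le C/N .
\]

Let $q$ be $Q$ with the $k'=\lceil k+C_p\rceil$ zeros nearest to $z$ removed. These zeros lie within $C/N$ of $z$, since $\rho\ge\delta$ on most of every small arc centered at $z$. Their distance from $x'$ is therefore at least $cl$. Since $|q(x)|\le C|q(x')|$ by \eqref{rad},
\[
|q(x)|e^{-NU(x)}\le Ce^{v(z')}\br{x,z}^{C_p}\,l^{-k'} .
\]
The $j$-th nearest zero of $Q$ is at distance at least $c(j-1)/N$ from $z$, because $\mathcal M\rho(z)\le C$. So \eqref{rad} gives $|q(z)|\ge c|q(z')|$ and $U(z)\le U(z')+1/N$. Hence $|q(z)|e^{-NU(z)}\ge ce^{v(z')}N^{k'}$. Dividing $q$ by $q(z)$ proves \eqref{peak}.

\emph{Step 2: there is a particle in $I^\circ$ near $y$.} Lagrange interpolation of $q$ at the particles gives $1\le C\sum_i\cL_i(z)\br{x_i,z}^{1-k}$. So some $i$ satisfies $\cL_i(z)\br{x_i,z}^{3-k}\ge c/n(z)$. By the choice of $k$,
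\begin{equation}\label{low}
\sum_i\cL_i(z)^\beta\br{x_i,z}^{-2}\ge c\,n(z)^{-\beta},\qquad z\in I^\circ .
\end{equation}
Let $W$ be the arc centered at $y$ with $|W|=\kappa/N$, where $\kappa\ge1$, and let $S=W\cap I^\circ$. For fixed $y$, identity \eqref{swap} gives
\begin{multline*}
\E\Big[\mathbf 1_{X\cap S=\emptyset}\sum_i\int_S\cL_i(z)^\beta\br{x_i,z}^{-2}w(z)dz\Big]\\
=\E\sum_i\mathbf 1_{X\cap S=\{x_i\}}\int_{\T\setminus S}\br{x_i,z}^{-2}w(z)dz\le\frac CN .
\end{multline*}
Indeed, at most one term on the right is nonzero, and $\mathcal Mw\le\delta^{-1}$ on $S$. With \eqref{low}, we get $\E[\mathbf 1_{X\cap S=\emptyset}\int_Sn^{-\beta}]\le C/N$, where $C$ does not depend on $\kappa$.

Now average over $y$. For large $N$, Markov's inequality and (iii) show that, outside an event of probability $O(\epsilon)$,
\[
W\subset I,\qquad |W\setminus S|\le|W|/4,\qquad \int_Wn\le C_0|W|/\epsilon .
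\]
Then $n\le4C_0/\epsilon$ on a subset of $S$ of measure at least $|W|/2$, and so $\int_Sn^{-\beta}\ge c\kappa/N$. Therefore $\P(X\cap S=\emptyset)\le O(\epsilon)+C/\kappa$. We fix $\kappa$ so large that the event
\[
\mathcal G=\{X\cap S\ne\emptyset,\ n(y)\le C_0/\epsilon\}
\]
has probability $1-O(\epsilon)$.

\emph{Step 3: this particle has room to move.} Let $W^+$ be the arc centered at $y$ with $|W^+|=(\kappa+2)/N$. If $W^+$ contains particles, choose one of them, $x_*$, uniformly at random, and put $X_*=X\setminus x_*$. Given $y$ and $X_*$, the point $x_*$ has a density on $W^+$. The value of this density at $x_*$ is
\begin{equation}\label{dens}
w(x_*)\Big/\int_{W^+}\cL_*(z)^\beta w(z)dz .
\end{equation}
Let $\mathcal G^*=\mathcal G\cap\{x_*\in S\}$. On $\mathcal G$, both $n$ and the number of particles are bounded on $W^+$. So $\P(\mathcal G^*\mid y,X,G)\ge c_1\mathbf 1_{\mathcal G}$ for some $c_1>0$.

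We claim that \eqref{dens} is at most $CN$ on $\mathcal G^*$. If $\theta\in[-\pi,\pi]$ is the angle between $x_*$ and $x\in\T$, then
\[
\log\frac{|x_*e^{it}-x|\,|x_*e^{-it}-x|}{|x_*-x|^2}=\log\Big|1-\frac{\sin^2(t/2)}{\sin^2(\theta/2)}\Big| .
\]
The negative part of this function, averaged over $0<t<1/N$, is at most $C\br{x,x_*}^{-2}$. Its positive part, integrated against $\sigma(dx)$, is at most $Ct\,\mathcal M\rho(x_*)$. Since $n(x_*)\le C$, Markov's inequality gives $\cL_*(x_*e^{it})\cL_*(x_*e^{-it})\ge c$ for at least half of these $t$. Thus $\cL_*\ge c$ on a quarter of the arc $\{x_*e^{it}:|t|<1/N\}$. The set $E_\delta$ occupies at most a tenth of that arc. So the integral in \eqref{dens} is at least $c/N$, and the claim follows.

\emph{Step 4: the observation does not locate the particle.} Recenter at $\zeta=(1-1/N)y$, and put $\xi=m_\zeta(x_*)$. Let $\varrho$ be the density of $\xi$ given $y$ and $X_*$. Since $|m_\zeta'|\ge cN$ on $W^+$, we have $\varrho(\xi)\le C$ on $\mathcal G^*$.

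Let $\xi'$ be a conditionally independent copy of $\xi$ given $(y,X_*,\psi)$. Put $\xi=\xi'=0$ if no particle was chosen. Given $y$ and $X_*$, observing $\psi$ is the same as observing $\psi_1=\tilde G-2s\Phi_{\{\xi\}}$. By \eqref{gir} with $n=1$, the triple $(\psi_1,\xi,\xi')$ has the conditional law
\[
\Q(d\psi_1)\,\frac{\varrho(\xi)M_{\psi_1}(d\xi)\;\varrho(\xi')M_{\psi_1}(d\xi')}{\int\varrho\,dM_{\psi_1}} .
\]
Integrating first in $\xi$, we obtain
\[
\P(\mathcal G^*,|\xi-\xi'|\le t)\le C\,\E_\Q\sup_{x\in\T}M_{\psi}\{z:|z-x|\le t\}.
\]
The chaos has no atoms and has integrable total mass, so the right side tends to $0$ with $t$. Fix $t$ so that it is at most $\epsilon c_1/4$. Then, outside an event of probability $O(\epsilon)$,
\[
\P(\mathcal G^*\mid y,\psi)\ge c_1/2,\qquad \P(\mathcal G^*,|\xi-\xi'|\le t\mid y,\psi)\le c_1/4 .
\]
In that case Lemma \ref{theta}, and further conditioning on $X_*$, give
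\[
\Theta(\zeta)=\Var\Big(\sum_jm_\zeta(x_j)\,\Big|\,y,\psi\Big)\ge\frac12\,\E\big[|\xi-\xi'|^2\mid y,\psi\big]\ge\frac{c_1t^2}8 .
\]
Since $\epsilon$ was arbitrary, the proof is complete.
\end{proof}

For a fixed arc $I$, condition (iii) is automatic, because $\int_\T n\le C$. On mesoscopic arcs we use the following lemma.

\begin{lemma}\label{count}
Suppose that $\rho\le C$ and $c\le w\le C$ on a fixed open arc $O$. Then $\E\,n(z)$ is bounded on compact subsets of $O$, uniformly in $N$.
\end{lemma}

\begin{proof}
The particles at a fixed positive distance from $z$ contribute $O(1/N)$ to $n(z)$. So it suffices to bound $\E\#(X\cap J)$ for arcs $J$ with $|J|=1/N$ in a compact subset of $O$. Let $y$ be the center of $J$, let $x_i\in J$, and put $\zeta=(1-1/N)x_i$. On $\T$ we have $\log\cL_i=v-v(x_i)$, where
\[
v(z)=\sum_{j\ne i}\log|z-x_j|+\log|1-\bar az|-NU(z).
\]
In $\D$, this function is the Poisson integral of its boundary values. By \eqref{rad}, $v(\zeta)-v(x_i)\ge c\,n(x_i)-C$.

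Take the harmonic measure of $\zeta$, and spread its mass outside $O$ uniformly over $O$. The density changes by $O(1/N)$, and $\int_\T|v|\le CN$, so the integral of $v$ changes by $O(1)$. The new density is at most $CN\br{z,y}^{-2}$. Jensen's inequality gives
\[
N\int\cL_i(z)^\beta\br{z,y}^{-2}w(z)dz\ge ce^{c\,n(x_i)}\ge c\,n(x_i).
\]
Let $n_{i,z}$ be the value of $n(y)$ after $x_i$ is moved to $z$. Then $n_{i,z}\le Cn(x_i)$. By \eqref{swap},
\[
\E\#(X\cap J)\le CN\,\E\sum_{x_i\in J}\int\cL_i(z)^\beta\frac{\br{z,y}^{-2}}{n_{i,z}}w(z)dz=CN\int_Jw\le C .\qedhere
\]
\end{proof}

\section{Global and Mesoscopic Cases}

If $\Gamma=\R$, we first apply a M\"obius map $m$ from $\R\cup\{\infty\}$ onto $\T$. By \eqref{mob}, the image ensemble has the form \eqref{form}, with $m_*\sigma$ and $m_*(|m'|^{\beta/2}\lambda_N)$ in place of $\sigma$ and $\lambda_N$. The function $|m'|$ is bounded, and it is bounded below on compact sets. So all hypotheses are preserved, and we work on $\T$. Note that $U$ is continuous, because $\rho\in L^p$.

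\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: outliers.} Suppose that $\Sigma$ is a proper arc. Let $P\neq0$ be a polynomial of degree less than $N$. The function $v=N^{-1}\log|P|-U$ is subharmonic on the complement of $\Sigma$ in the sphere. So it attains its maximum at some $x\in\Sigma$, and we normalize $P$ so that $v(x)=0$.

Given $\epsilon>0$, by \eqref{rad} and the continuity of $U$ there is $r<1$, depending only on $\epsilon$, with $v(rx)\ge-\epsilon$. Hence the set $\{v\ge-2\epsilon\}\cap\Sigma$ has harmonic measure at least $1/2$ in the complement of $\Sigma$, seen from $rx$. These harmonic measures are absolutely continuous, uniformly in $x$. So the set has length at least $c(\epsilon)$, and \eqref{erdos} gives
\[
\int e^{\beta Nv}d\lambda_N\ge c'(\epsilon)e^{-2\beta\epsilon N}
\]
for large $N$. Take $P$ with zeros at all particles but one. The conditional probability that the remaining particle lies outside a neighborhood $O$ of $\Sigma$ is then at most $\lambda_N(\T\setminus O)e^{2\beta\epsilon N}/c'(\epsilon)$. For small $\epsilon$ this decays exponentially.

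Thus there are arcs $\Sigma_N$ decreasing to $\Sigma$ with $\P(X\not\subset\Sigma_N)\le e^{-\sqrt N}$ for large $N$. Since $f$ is bounded, we may restrict $\lambda_N$ to $\Sigma_N$.

\emph{Step 2: singular parts.} For fixed $N$, the law \eqref{ens} is weakly continuous in $\lambda_N$. We convolve the singular part of $\lambda_N$ with a sufficiently narrow kernel, and enlarge $\Sigma_N$ slightly. This preserves the hypotheses, and it changes the law and the moments of $\Lambda_N(f)$ by $o(1)$. So we may assume $\lambda_N=w_N\,dx$.

\emph{Step 3: transparency.} Proposition \ref{local} applies with $I=\Sigma$. Given $\epsilon>0$, it provides $0<\eta\le1/2$ such that
\[
\E\int_\T\Theta_N((1-1/N)y)^\eta dy\ge|\Sigma|-\epsilon
\]
for large $N$. Since $\Theta_N^\eta$ is superharmonic, the same bound holds at every radius $r<1-1/N$. Let $N\to\infty$ along a convergent subsequence, and then let $r\to1$. As $\Theta\le1$, the boundary values of the limit satisfy $\E|\{\Theta>0\}|\ge|\Sigma|-\epsilon$. They vanish off $\Sigma$, so the sequence is transparent. The same argument applies to the $(N-1,\nu_N^a)$-ensembles. Hence Proposition \ref{crit} applies.

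\emph{Step 4: test functions.} If $\Sigma=\T$, every $f\in W^{1,p}$ has the form required in Proposition \ref{crit}, up to a constant. Indeed, take $\hat h(k)=-2|k|\hat f(k)$; then $h\in L^p$ by the theorem of M.~Riesz. Also $-\int fh=2\|f\|_\T^2$.

Now let $\Sigma$ be the image of $[-1,1]$. By \eqref{mob}, potentials of signed measures of total mass zero are M\"obius invariant up to constants, so we may compute on the interval. For $k\ge1$ the Chebyshev polynomials satisfy
\[
T_k(x)=\int_{-1}^1\log|x-y|\,h_k(y)dy\quad(|x|\le1),\qquad h_k(y)=-\frac{kT_k(y)}{\pi\sqrt{1-y^2}}\in L^p,
\]
with $\int h_k=0$ and $-\int T_jh_k=\frac k2\delta_{jk}$. So a polynomial $f$ agrees on $\Sigma$, up to a constant, with a function covered by Proposition \ref{crit}, and $-\int fh=2\|f\|_\Sigma^2$.

Modifying a function $u$ outside $\Sigma_N$ and using Lemma \ref{apriori}, we find
\[
\limsup_N\Var\Lambda_N(u)\le C\|u'\|^2_{L^p(\Sigma)}
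\]
whenever $u$ is in $W^{1,p}$ near $\Sigma$. This gives the theorem for polynomials, together with the bound $\|f\|_\Sigma\le C\|f'\|_{L^p(\Sigma)}$. The general case follows by density. Convergence of moments follows from Lemma \ref{apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meso}]
We may assume that $x_0=1$ and, as in Step 2 above, that $\lambda_N=w_N\,dx$. For each fixed $\kappa$, Proposition \ref{local} applies to the arcs $I$ centered at $1$ with $|I|=\kappa/L_N$. Conditions (i) and (ii) follow from the hypotheses, and (iii) from Lemma \ref{count}.

Let $\zeta_N=1-1/L_N$, and let $\omega_N$ be the harmonic measure of the disc $|\zeta|<1-1/N$ seen from $\zeta_N$. Its density is at most $CL_N$, and its mass outside $(1-1/N)I$ is at most $C/\kappa$. So for every $\epsilon>0$ there is $0<\eta\le1/2$ with
\[
\E\int\Theta_N^\eta\,d\omega_N\ge1-\epsilon
\]
for large $N$.

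Recenter at $\zeta_N$. For fixed $r<1$ and large $N$, the circle of radius $r$ lies inside the image of this disc, because $L_N/N\to0$. Superharmonicity and \eqref{cov} give $\E\int_\T\tilde\Theta_N(ry)^\eta dy\ge1-\epsilon$. As before, the recentered $(N,\tilde\nu_N)$-ensembles are transparent, now with $\Sigma=\T$. For fixed $a\in\D$, the $(N-1,\tilde\nu_N^a)$-ensemble is the image of the $(N-1,\nu_N^{a_N})$-ensemble with $a_N=m_{\zeta_N}^{-1}(a)$. Since $|a_N|\le1-1/N$ for large $N$, these ensembles are transparent too. Thus Proposition \ref{crit} applies.

After recentering, the test functions converge in $W^{1,p}(\T)$ to $f\circ m$, where $m$ is a M\"obius map from $\T$ onto $\R\cup\{\infty\}$. By Lemma \ref{apriori} we may replace them by this limit. Finally, \eqref{mob} gives
\[
\|f\circ m\|_\T^2=\frac1{4\pi^2}\iint_{\R^2}\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy=\frac1{2\pi}\int_\R|t||\hat f(t)|^2dt .\qedhere
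\]
\end{proof}

\begin{proof}[Proof of Corollaries \ref{ex} and \ref{pair}]
In case (i), take $\sigma$ to be the uniform or the arcsine law, so that $U$ is constant on $\Sigma$. In case (ii), take $\lambda_N=w_Ne^{-\beta N(V-U-c)}dx$, where $c=\min(V-U)$. The continuous function $V-U-c$ vanishes on $[-1,1]$, is positive elsewhere, and grows at least logarithmically. In case (iii), take $\sigma$ uniform. Then \eqref{erdos} holds because $\int|\log w_N|\le|t|\,\|u\|_1$.

The pair statistic equals $2\sum_{k\ge1}\hat g(k)|\Lambda_N(x^k)|^2$. By Theorem \ref{main}, the variables $\Lambda_N(x^k)$ converge jointly to independent complex Gaussians of variance $2k/\beta$. By Lemma \ref{apriori}, $\E|\Lambda_N(x^k)|^2\le Ck^2$, which controls the tail of the series.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{apriori}]
We use the following inequality \cite{KL,HKS}. Suppose that $F_1,\dots,F_4:\Z^n\to[0,\infty)$ satisfy
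\[
F_1(u)F_2(v)\le F_3\big(\lfloor\tfrac{u+v}2\rfloor\big)F_4\big(\lceil\tfrac{u+v}2\rceil\big)\qquad\text{for all }u,v,
\]
with rounding in each coordinate. Then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

We may assume that $f$ is real and, by weak approximation, that $\nu$ is supported on points $z_1,\dots,z_n$ in cyclic order. Encode a configuration $X$ by the vector $u_k=\#(X\cap\{z_1,\dots,z_k\})$. If $u$ and $v$ encode $X$ and $Y$, the two rounded midpoints encode configurations $X^-$ and $X^+$. Both contain $X\cap Y$, and they take the other points of $X\cup Y$ alternately.

Let $D$ be the step function on $\T$ with values $u_k-v_k$ and jumps $e_i=\mathbf 1_X(z_i)-\mathbf 1_Y(z_i)$. The corresponding function for $(X^+,X^-)$ is $D'=D\bmod2$, with jumps $e_i'$. In the next formulas, integrals are with respect to unnormalized arc length. We claim that
\begin{gather*}
\log\frac{\P(X^+)\P(X^-)}{\P(X)\P(Y)}=\frac\beta2\sum_{i<j}(e_i'e_j'-e_ie_j)\log|z_i-z_j|=\frac\beta8\,\mathcal E,\\
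\mathcal E=\iint\frac{(D(x)-D(y))^2-(D'(x)-D'(y))^2}{|x-y|^2}\,|dx||dy| .
\end{gather*}
The first equality is immediate from \eqref{ens}. For the second, $\sum e_i=0$ implies that $(D(x)-D(y))^2$ is the sum of $-e_ie_j$ over the pairs $i<j$ separated by $x$ and $y$. The integral of $|x-y|^{-2}\mathbf 1_{|x-y|>\epsilon}$ over the pairs $(x,y)$ that separate $z_i$ and $z_j$ is $4\log|z_i-z_j|+c_\epsilon+o(1)$. The constant $c_\epsilon$ cancels, because $\sum e_i^2=\sum e_i'^2$.

The numerator in $\mathcal E$ is nonnegative, and it is at least $(D(x)-D(y))^2-1$. So for every arc $J$, the mean of $(D(x)-D(y))^2$ over $J\times J$ is at most $1+\mathcal E$. The John--Nirenberg inequality gives
\[
\Big|\sum_Xf-\sum_Yf\Big|=\Big|\int f'D\Big|\le C\|f'\|_p\sqrt{1+\mathcal E}\le\frac\beta8(1+\mathcal E)+C\|f'\|_p^2 .
\]
Apply the discrete inequality with $F_{1,2}(X)=\P(X)\exp(\pm\sum_Xf)$, and with $F_3=F_4$ a multiple of $\P$. We obtain
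\[
\E e^{\Lambda_N(f)}\,\E e^{-\Lambda_N(f)}\le\exp\big(\beta/8+C\|f'\|_p^2\big).
\]
Each factor is at least $1$, so each obeys this bound. Applying it to $f/\|f'\|_p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{theta}]
By continuity we may assume $B(\zeta)\neq0$. Let $\Pi$ be the projection in $L^2(\mu)$ onto the polynomials of degree less than $N$. The variance of $\sum u(x_j)$ is the squared Hilbert--Schmidt norm of $(1-\Pi)u\Pi$. On $\T$ we have $\overline{m_\zeta(x)}=-\bar\zeta+(1-|\zeta|^2)/(x-\zeta)$.

Write $\phi^*=\phi^*_{N-1}$ and $e=\phi^*/(x-\zeta)$. If $\deg q<N$, then
\[
(1-\Pi)\frac q{x-\zeta}=\frac{q(\zeta)}{\phi^*(\zeta)}(1-\Pi)e .
\]
By \eqref{cd}, with $A$ and $B$ evaluated at $\zeta$,
\[
\Var\sum m_\zeta(x_j)=(1-|B|^2)(1-|\zeta|^2)\big(\|e\|^2-\|\Pi e\|^2\big).
\]
Formula \eqref{khr} gives
\[
(1-|\zeta|^2)\|e\|^2=\operatorname{Re}F=\frac{1-|AB|^2}{|1-AB|^2},\qquad \int e\,\overline{\phi^*}d\mu=\frac{F-1}{2\zeta}=\frac{AB}{\zeta(1-AB)} .
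\]
Since $\phi^*$ is orthogonal to $x,\dots,x^{N-1}$, the function $e$ is orthogonal to every polynomial of degree less than $N$ that vanishes at $\zeta^*=1/\bar\zeta$. So $\Pi e$ is a multiple of $K(\cdot,\zeta^*)$. Using \eqref{cd} and $|B(\zeta^*)|=1/|B(\zeta)|$, we get
\[
\|\Pi e\|^2=\Big|\int e\,\overline{\phi^*}d\mu\Big|^2\frac{K(\zeta^*,\zeta^*)}{|\phi^*(\zeta^*)|^2}=\frac{|A|^2(1-|B|^2)}{(1-|\zeta|^2)|1-AB|^2} .
\]
This proves the variance formula.

For $u=-\log\Theta$, direct differentiation gives \eqref{lap} and
\[
\partial u=\frac{A'}{1-|A|^2}\,\frac{\bar A-B}{1-AB}+\frac{B'}{1-|B|^2}\,\frac{\bar B-A}{1-AB} .
\]
Since $|\bar A-B|\le|1-AB|$, we have $|\partial u|^2\le2\,\partial\bar\partial u$. Hence, for $0<\eta\le1/2$,
\[
\partial\bar\partial\,\Theta^\eta=\eta\,\Theta^\eta\big(\eta|\partial u|^2-\partial\bar\partial u\big)\le0 .\qedhere
\]
\end{proof}

\end{document}
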